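# STAFFING $M/G/c$ QUEUES FROM STREAMING DATA: CUBE-ROOT SIMULATION EFFORT FOR HOLDING AND WAITING COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much simulation is needed to choose the number of servers in a transient $M/G/c$ queue whose arrival rate is learned over $n$ observation periods. Service times are light-tailed and generated by inversion. Performance is measured by holding and waiting costs, which include the mean queue length, the mean wait and the proportion of long waits. We give a policy whose estimates satisfy the efficient central limit theorem with total expected simulation work $n^{1/3+o(1)}$. Greedy Monte Carlo needs more than order $n^2$ work to reach the same limit. The policy has bounded regret and, for almost all server costs, the optimal exponential rate for the probability of incorrect selection. For each of the three measures above, no procedure that accesses a general service distribution through evaluations of its distribution and quantile functions can lower the exponent $1/3$.

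## 1 INTRODUCTION

In simulation optimization with streaming data, an input model is re-estimated whenever observations arrive, and simulation turns the estimate into a decision. The data determine the best attainable accuracy. The analyst determines how much computation is spent in approaching it, and would like that amount to be small.

Lambert et al. (2025) study this problem for an $M/G/c$ queue with unknown arrival rate. Their greedy policy runs $m_n$ new replications per alternative in period $n$. Their Theorem 2 shows that simulation noise disappears from the limiting distribution when $m_n/n\to\infty$, which requires more than order $n^2$ replications in total. Their Theorem 3 shows that the probability of incorrect selection (PICS) vanishes. Its proof gives a bound of order $1/m_n$ plus an exponentially small term, and hence $O(\log n)$ regret for linear $m_n$.

Reusing output lowers the cost. Wu, Wang, and Zhou (2024) and Wang and Zhou (2025) pool replications across periods, and Feng and Staum (2017) reweight old replications by likelihood ratios. These estimators converge at the Monte Carlo rate, so matching the accuracy of the data still takes total work of order at least $n$.

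Faster rates are known for array quasi-Monte Carlo methods with $M$ particles. L'Ecuyer, Lécot, and Tuffin (2008) obtain variance $O(M^{-3/2})$ for a class of one-dimensional chains. In dimension $d$, Gerber and Chopin (2015) obtain mean squared error $o(M^{-1})$, and Li et al. (2022) obtain $O(M^{-1-4/(d(d+4))})$ under Lipschitz conditions. Ho and Owen (2026) give a recent discussion. For the integral of one monotone function of one variable, Novak (1992) shows that the optimal mean squared error has order $M^{-3}$.

In this paper, we show that a transient multi-server queue is, up to a factor $M^{o(1)}$, no harder than that one-dimensional integral. For holding and waiting costs, light-tailed service times and any fixed number of servers, expected work $M^{1+o(1)}$ gives mean squared error $M^{-3+o(1)}$, uniformly over bounded sets of arrival rates. No smoothness of the service distribution is required. The efficient limit of Lambert et al. (2025) is therefore reached with total simulation work $n^{1/3+o(1)}$, and we prove a matching lower bound for general-purpose procedures. Our costs include all three performance measures named in that paper, although not every measure allowed by its growth condition. Our method also uses the queueing recursion, so it does not apply to a black-box simulator.

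Section 2 specifies the model and the measure of work, and Section 3 describes the policy. Section 4 proves the central limit theorem (CLT), the rate of the PICS and the lower bounds. Section 5 concludes. Appendix A constructs the underlying estimator.

## 2 PROBLEM STATEMENT

A first-come first-served queue with $c$ servers starts empty and is observed on $[0,T]$. Arrival epochs $a_1<a_2<\cdots$ form a Poisson process with rate $\eta$. Service times $S_1,S_2,\ldots$ are i.i.d. with known distribution $G$, independently of the arrivals. Let $A(t)$ and $D(t)$ count the arrivals and departures up to time $t$, let $N=A(T)$, and let $W_i$ be the time that customer $i$ waits for service.

**Assumption 1** The performance measure has the form

$$X(c;\eta)=w(N)F,\qquad F=\int_0^T g(A(t),D(t))\,dt+\sum_{i=1}^{N}\psi(W_i). \tag{1}$$

For some $C_0\ge1$, we have $|w(k)|,|g(k,j)|\le C_0^{k+1}$ for $0\le j\le k$. The function $\psi$ is nondecreasing, left-continuous and of polynomial growth, with $\psi(0)=0$. All three functions may depend on $c$.

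**Assumption 2** For some $\theta>0$, $m_\theta:=\mathbb E e^{\theta S_1}<\infty$.

We call the following three examples the *standard measures*.

- The mean queue length has $w=1/T$, $g(k,j)=(k-j-c)_+$ and $\psi=0$.
- The mean waiting time has $w(k)=1/\max(k,1)$, $g=0$ and $\psi(x)=x$.
- The proportion waiting longer than $\tau_0\ge0$ has $w(k)=1/\max(k,1)$, $g=0$ and $\psi(x)=\mathbb 1\{x>\tau_0\}$.

Lambert et al. (2025) require only that $X$ be bounded by a power of $N$. Some further structure is needed for a polynomial gain over Monte Carlo. Their condition admits $X=\mathbb 1\{N=1\}\zeta(a_1)$ for any measurable $\zeta$ with values in $[0,1]$, and integrating such functions from $M$ values has worst-case error of order $M^{-1/2}$ (Novak 1988). On the other hand, (1) covers the mean wait with unbounded service times, which no power of $N$ bounds.

Given a finite set $\mathscr C\subset\mathbb N$ and server costs $\beta:\mathscr C\to\mathbb R$, define

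$$\alpha(c;\eta)=\mathbb E X(c;\eta),\qquad f(c;\eta)=\alpha(c;\eta)+\beta(c).$$

The true rate $\lambda>0$ is unknown. Period $i$ supplies an independent arrival count $N_i\sim\text{Pois}(\lambda T)$, and we put $\bar\lambda_n=(nT)^{-1}\sum_{i\le n}N_i$. A policy then selects $c_n\in\mathscr C$. Its expected loss is $r_n=\mathbb E f(c_n;\lambda)-\min_cf(c;\lambda)$, and its regret is $R_n=\sum_{j\le n}r_j$.

We charge one unit of *work* for a real arithmetic operation, comparison, rounding, elementary function, memory access or uniform random number. Evaluating $w$, $g$, $\psi$, or the generalized inverse of $\psi$ or $G$ also costs one unit. An ordinary replication thus has constant expected work. All computation used to design and combine simulation runs is counted.

## 3 DECISION-MAKING POLICY

The policy maintains a table $\hat\alpha_M(c;\eta)$ that approximates $\alpha$. The resolution $M\ge16$ is a power of two. The table is built in three stages, which are specified in the proofs of Theorem 1 and Lemma 1.

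1. Write $\mathbb EF$ as a signed sum of expectations of recursions that use only maxima and additions.
2. For each recursion, build an approximate value function by a balanced backward simulation, and correct its error by a forward simulation.
3. Do this at a few small arrival rates, and extrapolate to other rates.

The table is rebuilt only when its resolution changes.

**Assumption 3** The resolutions $M_n$ form a deterministic nondecreasing sequence with $M_n\to\infty$.

Our main choice, the *cube-root schedule*, takes $M_n$ to be the least power of two with

$$M_n\ge n^{1/3}\exp\left(\log n/\sqrt{\log\log n}\right) \tag{2}$$

for $n\ge16$, and $M_n=M_{16}$ for $n<16$.

**Algorithm 1: Table-based greedy policy**

**for** $n\in\mathbb N$ **do**
- Observe $N_n$ and update $\bar\lambda_n$
- If $n=1$ or $M_n>M_{n-1}$, build the table $\hat\alpha_{M_n}$
- For each $c\in\mathscr C$, look up $\hat X_n(c)=\hat\alpha_{M_n}(c;\bar\lambda_n)$
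- Select $c_n\in\operatorname{argmin}_{c\in\mathscr C}\{\hat X_n(c)+\beta(c)\}$

**end**

By *simulation work* we mean the work of building tables. The remaining steps take constant work per period, as does reading the data.

## 4 ASYMPTOTIC RESULTS

Section 4.1 bounds the error of the table and deduces the CLT. Section 4.2 treats the PICS, and Section 4.3 shows that the exponent $1/3$ is optimal. Constants may depend on the problem instance, and $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

### 4.1 Central Limit Theorem

A *network* with $d$ registers and $\ell$ steps starts from $x=0\in\mathbb R^d$ and executes a fixed list of $\ell$ instructions, each of one of the forms

$$x_i\leftarrow\max(x_j,x_k),\qquad x_i\leftarrow\min(x_j,x_k),\qquad x_i\leftarrow x_i+\xi.$$

Indices may coincide, so copying is allowed. The inputs $\xi$ are independent and nonnegative. Each is given as $q(U)$, where $U$ is uniform on $[0,1]$ and $q$ is a nondecreasing function that can be evaluated with constant work. The output $Y$ is the final value of $x_1$. The following lemma, proved in Appendix A, is our main tool.

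**Lemma 1** For each $d\ge2$ there is a constant $b$ with the following property. Put $\Gamma=9^\ell(\log M)^b$. For every network and $H>0$, the quantity $\mu=\mathbb E(H-Y)_+$ has an estimator $\hat\mu$ with expected work $O(\Gamma M)$ such that

$$\|\hat\mu-\mu\|_2\le H\Gamma M^{-3/2},\qquad |\hat\mu-\mu|\le H\Gamma M^{-1}\quad\text{w.p. }1.$$

For $\Lambda<\infty$, define the table error

$$\mathcal E_M(\Lambda)=\max_{c\in\mathscr C}\sup_{0\le\eta\le\Lambda}|\hat\alpha_M(c;\eta)-\alpha(c;\eta)|.$$

**Theorem 1** Under Assumptions 1 and 2, each $\alpha(c;\cdot)$ extends to an entire function. For each $\Lambda$ there is a constant $C$ such that, with $\kappa=\exp(C\log M/\log\log M)$ and all sufficiently large $M$, the table has expected work at most $\kappa M$ and

$$\|\mathcal E_M(\Lambda)\|_2\le\kappa M^{-3/2},\qquad \mathcal E_M(\Lambda)\le\kappa M^{-1}\quad\text{w.p. }1. \tag{3}$$

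*Proof of Theorem 1.* Fix $c$. Let $K$ be the least integer with $K!\ge M^2$, so that $K=\Theta(\log M/\log\log M)$. In this proof, $\kappa$ denotes any factor $e^{O(K)}$. Such factors absorb powers of $K$ and of $\log M$.

*Step 1: small arrival rates.* Suppose that $0<\eta T\le1$. We use the recursion of Kiefer and Wolfowitz (1955). Keep the sorted vector of the $c$ times at which the servers become free, initially zero. Let $Z_k$ be its smallest entry after $k$ customers have been assigned. Customer $k+1$ replaces that entry by $\max(a_{k+1},Z_k)+S_{k+1}$, and the vector is sorted again. Sorting can be done with pairwise minima and maxima, so each customer takes $O(c)$ network steps.

The sequence $Z_0\le Z_1\le\cdots$ lists the entries in the order in which they are replaced, and it tends to infinity. It therefore consists of the $c$ initial zeros followed by all departure epochs in increasing order. Thus the $j$th departure occurs at $\delta_j=Z_{j+c-1}$. With $a_0=\delta_0=0$,

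$$\int_0^T\mathbb 1\{A(t)=k,D(t)=j\}\,dt=\sum_{r,s\in\{0,1\}}(-1)^{r+s}\big(T-\max(a_{k+r},\delta_{j+s})\big)_+. \tag{4}$$

A customer arriving at time $t$ waits $(Z_{A(t-)}-t)_+$. The compensation formula for the Poisson process gives

$$\mathbb E\sum_{i\le N}\psi(W_i)=\eta\sum_{k\ge0}\mathbb E\int_0^T\mathbb 1\{A(t)=k\}\,\psi((Z_k-t)_+)\,dt. \tag{5}$$

Put $B=K^2$ and $\psi_B(x)=\psi(\min(x,B))$. There is a random variable $\tau\in[0,B]$, which we take independent of the queue, with $\psi_B(x)=\psi(B)\mathbb P(\tau<x)$. With $\psi_B$ in place of $\psi$, the $k$th expectation in (5) equals

$$\psi(B)\,\mathbb E\Big[\big(T-\min(a_k,Z_k-\tau)\big)_+-\big(T-\min(a_{k+1},Z_k-\tau)\big)_+\Big]. \tag{6}$$

Indeed, the bracket is the length of $\{t\le T:a_k\le t<a_{k+1},\ t<Z_k-\tau\}$. Its first term is $(T+B-Y)_+$ for the network output $Y=\min(a_k+B,\,Z_k+(B-\tau))$, and its second term is of the same form.

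We keep only the terms with $k\le K$, and replace $\psi$ by $\psi_B$. To bound the resulting bias, write $S_{1:k}=S_1+\cdots+S_k$. On $\{A(t)=k\}$, which has probability at most $1/k!$, we have $(Z_k-t)_+\le S_{1:k}$. Also $\psi(x)\le Ce^{\theta x/2}$, so

$$\mathbb E[\psi(S_{1:K})\mathbb 1\{S_{1:K}>B\}]\le Ce^{-\theta B/2}m_\theta^K.$$

The bias is therefore at most

$$C\sum_{k>K}\frac{C_0^k+m_\theta^k}{k!}+Ce^{-\theta K^2/2}m_\theta^K\le\frac{\kappa}{K!}\le\kappa M^{-2}.$$

By (4) and (6), what remains is a linear combination of $O(K^2)$ network expectations with coefficients at most $\kappa$ in absolute value. Each network has $c+4$ registers, $O(K)$ steps and $H\le T+K^2$. Lemma 1 thus estimates $\mathbb EF$ with expected work $\kappa M$, and with an error that satisfies both bounds in (3).

*Step 2: extrapolation.* We expand in the arrival rate, as in light-traffic analysis (Reiman and Simon 1989). Given $N=k$, the arrival epochs are uniform order statistics. Hence $\varphi_k=\mathbb E[F\mid N=k]$ does not depend on $\eta$. The bounds above give $|\varphi_k|\le C_1^{k+1}$ for some $C_1$. With $u=\eta T$,

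$$e^u\,\mathbb EF=\sum_{k\ge0}\frac{\varphi_k}{k!}u^k,\qquad \alpha(c;\eta)=e^{-u}\sum_{k\ge0}w(k)\frac{\varphi_k}{k!}u^k. \tag{7}$$

Both series are entire. On bounded sets, their terms with $k\ge K$ sum to at most $\kappa M^{-2}$ in absolute value.

Apply Step 1 at $u_j=j/K$ for $j=1,\ldots,K$. Let $\sum_{k<K}\hat p_ku^k$ interpolate the resulting estimates of $e^{u_j}\mathbb EF$. The absolute values of all coefficients of all $K$ Lagrange basis polynomials sum to at most

$$\sum_{j=1}^K\frac{2^{K-1}K^{K-1}}{(j-1)!\,(K-j)!}=4^{K-1}\frac{K^K}{K!}\le(4e)^K.$$

Consequently, $\sum_{k<K}|\hat p_k-\varphi_k/k!|$ satisfies both bounds in (3). For $k<K$ and $\eta\le\Lambda+1$, we have $|w(k)|u^k\le\kappa$. The same bounds therefore hold for the uniform error on $[0,\Lambda+1]$ of the approximation $e^{-u}\sum_{k<K}w(k)\hat p_ku^k$ to $\alpha(c;\eta)$.

*Step 3: tabulation.* Store this approximation at $\eta=0,1/M,\ldots,K$. Define $\hat\alpha_M(c;\cdot)$ by linear interpolation, holding it constant beyond $K$. This takes work $O(MK^2)$. Since $\alpha$ is smooth, interpolation adds $O(M^{-2})$ to the error on $[0,\Lambda]$ once $K\ge\Lambda+1$. □

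Let $\alpha'$ denote the derivative with respect to $\eta$.

**Theorem 2** Under Assumptions 1–3, Algorithm 1 has expected simulation work $M_n^{1+o(1)}$ over the first $n$ periods, and

$$\hat X_n(c)-\alpha(c;\lambda)=O_{\mathbb P}\big(n^{-1/2}+M_n^{-3/2+o(1)}\big).$$

Under the cube-root schedule, the expected simulation work is $n^{1/3+o(1)}$ and

$$\sqrt n\big(\hat X_n(c)-\alpha(c;\lambda)\big)_{c\in\mathscr C}\xrightarrow{d}\sqrt{\lambda/T}\,\big(\alpha'(c;\lambda)\big)_{c\in\mathscr C}\,\mathcal N(0,1). \tag{8}$$

*Proof of Theorem 2.* At most one table is built for each power of two up to $M_n$, so the work bound follows by summing a geometric series. On $\{\bar\lambda_n\le\lambda+1\}$, whose probability tends to one,

$$|\hat X_n(c)-\alpha(c;\bar\lambda_n)|\le\mathcal E_{M_n}(\lambda+1). \tag{9}$$

By the delta method, (8) holds with $\alpha(c;\bar\lambda_n)$ in place of $\hat X_n(c)$. Together with (3), this gives the error rate. Under (2),

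$$\sqrt n\,\|\mathcal E_{M_n}(\lambda+1)\|_2\le\exp\left(O\Big(\frac{\log n}{\log\log n}\Big)-\frac{3\log n}{2\sqrt{\log\log n}}\right)\to0,$$

and Slutsky's theorem gives (8). □

The limit in (8) is that of Theorem 2(ii) of Lambert et al. (2025). One period carries Fisher information $T/\lambda$, so its covariance is the Cramér–Rao bound.

### 4.2 Probability of incorrect selection

We measure the PICS by its exponential rate, following Glynn and Juneja (2004). Let $\mathscr C^*$ be the set of minimizers of $f(\cdot;\lambda)$, and suppose that $\mathscr C^*\ne\mathscr C$. For $\eta\ge0$, define

$$\gamma(\eta)=\min_{c\notin\mathscr C^*}f(c;\eta)-\min_{c\in\mathscr C^*}f(c;\eta),\qquad I(\eta)=T\Big(\eta\log\frac\eta\lambda-\eta+\lambda\Big).$$

Put $I_0=\inf\{I(\eta):\gamma(\eta)\le0\}$ and $I_1=\inf\{I(\eta):\gamma(\eta)<0\}$. Since $\gamma$ is continuous and $\gamma(\lambda)>0$, we have $0<I_0\le I_1\le\infty$.

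**Theorem 3** Suppose that Assumptions 1–3 hold.

(i) Algorithm 1 satisfies $\limsup_n n^{-1}\log\mathbb P(c_n\notin\mathscr C^*)\le-I_0$, and $\sup_nR_n<\infty$.

(ii) Any policy whose PICS tends to zero at every positive arrival rate satisfies $\liminf_n n^{-1}\log\mathbb P(c_n\notin\mathscr C^*)\ge-I_1$.

(iii) For Lebesgue-almost every $\beta$, $I_0=I_1$.

*Proof of Theorem 3.* (i) Fix $0<r<I_0$. On the compact interval $\{I\le r\}$, the function $\gamma$ is bounded below by some $\gamma_0>0$. By the second bound in (3), for all large $n$ the table error on this interval is below $\gamma_0/2$ with probability one. An incorrect selection then forces $I(\bar\lambda_n)>r$. By Chernoff's bound, this has probability at most $2e^{-nr}$. Letting $r\uparrow I_0$ gives the rate, and summing over $n$ bounds the regret.

(ii) We use the classical change of measure. Take $\eta>0$ with $\gamma(\eta)<0$. No member of $\mathscr C^*$ is optimal at $\eta$, so $\mathbb P_\eta(c_n\notin\mathscr C^*)\to1$. The log-likelihood ratio of $\eta$ to $\lambda$ is $nT(\bar\lambda_n\log(\eta/\lambda)-\eta+\lambda)$. For any $\varepsilon>0$, it is at most $n(I(\eta)+\varepsilon)$ with $\mathbb P_\eta$-probability tending to one. Hence

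$$\mathbb P_\lambda(c_n\notin\mathscr C^*)\ge(1-o(1))e^{-n(I(\eta)+\varepsilon)}.$$

Optimize over $\varepsilon$ and $\eta$. By continuity, excluding $\eta=0$ does not change $I_1$.

(iii) By Sard's theorem, for almost every $\beta$, every zero of $f(c;\cdot)-f(c';\cdot)$ with $c\ne c'$ is positive and simple. A smooth plane curve has zero area, so for almost every $\beta$ no three alternatives tie at any rate. Then $\gamma$ changes sign at each of its zeros, which gives $I_0=I_1$. □

Theorem 3 allows $M_n$ to grow arbitrarily slowly. The cube-root budget matters for estimation, and for decisions between nearly tied alternatives, as we show next.

### 4.3 Necessary simulation effort

Consider any randomized procedure that accesses $G$ only by evaluating $G$ or $G^{-1}$ at adaptively chosen points. This includes sampling service times. The procedure may know $\lambda$ and perform unlimited other computation. Let $J_n$ be the number of evaluations used to produce its $n$th estimate $\tilde X_n$.

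**Theorem 4** Fix $c$, $\lambda$ and a standard measure. There is a family $\mathscr G$ of service distributions on a common bounded interval with the following property. For any sequence $b_n\to\infty$, no procedure satisfies both

$$J_n=O_{\mathbb P}(b_n)\quad\text{and}\quad\tilde X_n-\alpha(c;\lambda)=O_{\mathbb P}\big(b_n^{-3/2}(\log b_n)^{-7}\big) \tag{10}$$

for every $G\in\mathscr G$, even with constants depending on $G$. In particular, error $O_{\mathbb P}(n^{-1/2})$ cannot be attained throughout $\mathscr G$ with $J_n=O_{\mathbb P}(n^{1/3}/\log^5n)$.

The proof combines the bump construction familiar from integration lower bounds (Novak 1988, 1992) with the antichain argument of Erdős (1945), which handles the nonlinear dependence on $G$.

*Proof of Theorem 4.* Divide $[0,1/2)$ into intervals of lengths $1/(2r(r+1))$, $r\ge1$. Divide the $r$th interval into $2^r$ equal cells, of width $\omega_r=2^{-r}/(2r(r+1))$. Let $\chi_{r,j}(v)$ be half the distance from $v$ to the complement of cell $(r,j)$. For signs $\epsilon_{r,j}\in\{-1,1\}$, define the quantile function

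$$q(v)=\tau_0+\frac T4\Big(1+v+\sum_{r,j}\epsilon_{r,j}\chi_{r,j}(v)\Big),$$

where $\tau_0=0$ for the first two standard measures. These functions define $\mathscr G$. Each is strictly increasing, and maps each cell onto an interval that does not depend on the signs. An evaluation of $G$ or $G^{-1}$ therefore depends on at most one sign, whose index is determined by the argument.

Changing a sign at level $r$ from $-1$ to $1$ adds a function $\Delta q\ge0$ to $q$, with $\int\Delta q=T\omega_r^2/16$. We claim that, for some $\sigma>0$ independent of $r$ and the signs,

$$\text{this change increases }\alpha(c;\lambda)\text{ by at least }\sigma\omega_r^2. \tag{11}$$

Couple the two queues by using the same arrivals and writing $S_i=q(U_i)$. The queueing recursion is monotone, so no waiting time decreases. The mean queue length equals $T^{-1}\sum_{i\le N}\min(W_i,T-a_i)$. Thus no customer's contribution to any standard measure decreases.

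Now restrict to the event that $N=c+1$, $U_1\le1/2$ and $U_2,\ldots,U_c>1/2$. Customer 1 is the first to leave, so $W_{c+1}=(q(U_1)-(a_{c+1}-a_1))_+$. If also $a_{c+1}\le T/4$, the first two measures increase by $\Delta q(U_1)/T$ and $\Delta q(U_1)/(c+1)$ respectively. For the third measure, $W_{c+1}>\tau_0$ exactly when $a_{c+1}-a_1<q(U_1)-\tau_0$, and the right side lies in $[T/4,T/2]$. Given $N=c+1$, the ratio $(a_{c+1}-a_1)/T$ has a Beta$(c,2)$ density, which is bounded below on $[1/4,1/2]$. In each case the expected increase is at least a constant times $\int\Delta q$. This proves (11).

Suppose that (10) holds throughout $\mathscr G$. Choose $r=r(n)$ with $b_n\log b_n\le2^r<2b_n\log b_n$, and put $t_n=b_n^{-3/2}(\log b_n)^{-6}$. The event

$$\mathcal A_n=\{J_n\le2^{r-1},\ |\tilde X_n-\alpha(c;\lambda)|\le t_n\}$$

has probability tending to one for every $G\in\mathscr G$. By dominated convergence, the same holds when the signs are drawn independently and uniformly.

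Stop the procedure if it attempts more than $2^{r-1}$ evaluations. Condition on the data, the procedure's random numbers, the signs it has queried, and all signs at levels other than $r$. The estimate is then fixed, while $m\ge2^{r-1}$ signs remain independent and uniform. Order their configurations coordinatewise. By (11), those for which $\mathcal A_n$ holds contain no chain with more than $1+2t_n/(\sigma\omega_r^2)$ elements. They can therefore be partitioned into at most that many antichains. By Sperner's theorem, an antichain in $\{-1,1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$ elements. Hence

$$\mathbb P(\mathcal A_n)\le2^{-(r-1)/2}\Big(1+\frac{2t_n}{\sigma\omega_r^2}\Big)=O\big(2^{-r/2}+t_nr^42^{3r/2}\big)=O\big((\log b_n)^{-1/2}\big),$$

which is a contradiction. □

The same exponent governs the quality of decisions when the server costs may make the alternatives arbitrarily close.

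**Corollary 1** (i) Under Assumptions 1 and 2 and the cube-root schedule, Algorithm 1 has $\sup_\beta r_n=O(n^{-1/2})$, where $\beta$ ranges over any bounded set.

(ii) Fix $\lambda$ and take the mean queue length. There is a $c'>1$ for which the following holds with $\mathscr C=\{1,c'\}$, $\beta(1)=0$ and $\beta(c')\in[0,\lambda T]$. For any $\varepsilon\in(0,1/3)$, no policy that accesses $G$ as above has both $\sup_\beta r_n=O(n^{-1/2})$ and $\sup_\beta\mathbb EJ_n=O(n^{1/3-\varepsilon})$ for every $G\in\mathscr G$.

*Proof of Corollary 1.* (i) The realized loss is at most $2\max_c|\hat X_n(c)-\alpha(c;\lambda)|$. By (9), on $\{\bar\lambda_n\le\lambda+1\}$ this is at most $2\mathcal E_{M_n}(\lambda+1)+C|\bar\lambda_n-\lambda|$, which has mean $O(n^{-1/2})$. The complementary event has exponentially small probability, and the loss is bounded.

(ii) Let $\Delta=\alpha(1;\lambda)-\alpha(c';\lambda)\in[0,\lambda T]$. Adding $\Delta q$ to $q$ raises each waiting time by at most $\sum_{j\le N}\Delta q(U_j)$. With $c'$ servers nobody waits unless $N>c'$. Thus $\alpha(c';\lambda)$ rises by at most $T^{-1}\mathbb E[N^2\mathbb 1\{N>c'\}]\int\Delta q$. For large $c'$, the quantity $\Delta$ therefore satisfies (11) with a smaller $\sigma$. The proof of Theorem 4 uses no other property of the estimated quantity, so its conclusion holds for $\Delta$.

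Suppose that a policy with the stated properties exists. A wrong choice loses $|\Delta-\beta(c')|$. By Markov's inequality, the probability of a loss above $t=n^{-1/2}\log^2n$ is $O(\log^{-2}n)$, uniformly in $\beta$. Bisect on $\beta(c')$ using $\lceil\log_2n\rceil$ independent runs of the policy on synthetic arrival data. With probability tending to one, this locates $\Delta$ to within $t+\lambda T/n$. It uses $O_{\mathbb P}(n^{1/3-\varepsilon}\log n)$ evaluations, contradicting Theorem 4. □

## 5 CONCLUSION

For a transient $M/G/c$ queue with light-tailed service times and holding and waiting costs, total simulation work $n^{1/3+o(1)}$ suffices to use $n$ periods of arrival data efficiently. For the standard measures, this exponent is optimal among procedures that access a general service distribution by evaluation. The same policy has bounded regret and, for almost all server costs, the optimal PICS exponent.

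These results are asymptotic. The factor $\kappa$ grows quickly with the number of servers and the load. We report no numerical experiments and make no claim of a gain at practical sample sizes. The lower bound also leaves room for faster methods that exploit a particular service distribution, such as the exponential. Two open questions are whether $\kappa$ can be replaced by a power of $\log M$, and whether the exponent $1/3$ holds for costs such as the maximum queue length.

## A APPENDIX

**Estimation of network expectations**

Throughout, $L$ denotes a power of $\log M$ whose exponent depends only on $d$ and may change from line to line. We write $h(v)=(1-v)_+$ and $\langle x,y\rangle=\max_j(x_j+y_j)$, and $\mathbf e_i$ is the $i$th unit vector. An *orthant* is a product of $d$ lower half-lines, each open or closed.

We use Theorem 1.1 of Alweiss, Liu, and Sawhney (2021). Given $m$ vectors in $\mathbb R^p$ of Euclidean norm at most one, their self-balancing walk finds, with probability at least $1-\delta$, signs for which the signed sum has maximum norm $O(\log(mp/\delta))$. The walk takes one inner product and one update per vector, so its work is linear in the number of nonzero entries. They apply it to dyadic boxes, and Bansal and Jiang (2025) use repeated halving of this kind for integration. Obtaining an ordering from balanced signs is also a known idea (Harvey and Samadi 2014). We need the following version.

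**Lemma 2** Any $M$ points of $\mathbb R^d$ can be ordered as $z^1,\ldots,z^M$, with expected work $ML$, so that for every $m\le M$ and every orthant $O$,

$$\Big|\#\{r\le m:z^r\in O\}-\frac mM\#\{r\le M:z^r\in O\}\Big|\le L.$$

*Proof of Lemma 2.* Replace each coordinate by its rank, breaking ties arbitrarily, and put $\nu=(1+\log_2M)^d$. Each point lies in $\nu$ dyadic boxes of ranks. Each orthant corresponds to a disjoint union of at most $\nu$ such boxes.

Given a subset of even size, apply the walk with $\delta=1/2$ to its incidence vectors for the nonempty boxes, scaled by $\nu^{-1/2}$. Check the resulting bound, and repeat until it holds. The signed count in every orthant is then at most some $L_0=O(\nu^{3/2}\log M)$ in absolute value. One orthant contains all the points, so changing at most $L_0/2$ signs makes the two classes equal in size. All signed counts remain at most $2L_0$.

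Starting from the full set, place one class before the other and recurse within each. Fix $O$. When a block of size $s$ is halved, the proportion of points in $O$ changes by at most $2L_0/s$. Summing over ancestors, the proportion in a block of size $s$ differs from the overall proportion by at most $2L_0/s$. Its count is thus within $2L_0$ of its proportional share. Every initial segment is a union of at most $\log_2M$ blocks, which proves the bound. Each level of the recursion has expected work $ML$. □

The next lemma estimates an average of $M^2$ expectations with nearly linear work.

**Lemma 3** Let $x^1,\ldots,x^M,y^1,\ldots,y^M\in[-\ell,\ell]^d$, and let $\xi=q(U)$ with $q:[0,1]\to[0,1]$ nondecreasing. The quantity

$$\frac1{M^2}\sum_{r,s=1}^M\mathbb E\,h(\langle x^s+\xi\mathbf e_i,y^r\rangle) \tag{12}$$

can be estimated with work $ML$ and $L^2$ error at most $\ell LM^{-3/2}$.

*Proof of Lemma 3.* Let $\Phi(v)=\mathbb E(v-\xi)_+$. For a pair $(x,y)$, put $P=x_i+y_i$ and $Q=\max_{j\ne i}(x_j+y_j)$. Considering the cases $P+\xi\le Q$ and $P+\xi>Q$ gives

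$$\mathbb E\,h(\max(P+\xi,Q))=\mathbb 1\{Q<1\}\big(\Phi(1-P)-\Phi(Q-P)\big). \tag{13}$$

*Step 1: approximating $\Phi$.* We use adaptive stratification, as in Novak (1992). Starting from $[0,1]$, bisect an interval if its length exceeds $1/M$. Also bisect it if its length exceeds $M^{-2}$ and $q$ increases by more than $1/M$ across it. At most $M$ intervals are split at each of at most $2\log_2M$ depths.

Let the final intervals have lengths $p_j$, and let $q$ increase by $o_j$ across the $j$th. Then $p_jo_j\le M^{-2}$ and $\sum_jp_jo_j\le M^{-1}$. Draw an independent uniform point $U_j$ in each interval and set

$$\hat\Phi(v)=\sum_jp_j(v-q(U_j))_+.$$

For each $v$, this is unbiased with variance at most $\sum_j(p_jo_j)^2\le M^{-3}$. By Minkowski's inequality, replacing $\Phi$ by $\hat\Phi$ in (13) changes (12) by at most $2M^{-3/2}$ in $L^2$. The function $\hat\Phi$ is 1-Lipschitz, and binary search with stored partial sums evaluates it with work $O(\log M)$. We condition on $\hat\Phi$ from now on.

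*Step 2: splitting the pairs into blocks.* Classify the pairs with $Q<1$ by the least index $k\ne i$ attaining $Q$. Class $k$ is defined by $d-1$ inequalities, each comparing a function of $x$ with a function of $y$. They are $x_k<1-y_k$ and, for $j\ne i,k$, the inequalities $x_j-x_k\le y_k-y_j$, which are strict when $j<k$.

We now use multidimensional divide-and-conquer (Bentley 1980). For each inequality, rank the $2M$ values jointly, breaking ties so that it holds exactly when $x$ has lower rank than $y$. This happens exactly when some dyadic interval of ranks has $x$ in its left half and $y$ in its right half, and that interval is unique. Choosing one such interval for each inequality partitions the class into product blocks $\mathcal X\times\mathcal Y$. Each point belongs to at most $(\log_22M)^{d-1}$ blocks of a class. The blocks can therefore be listed by sorting with work $ML$, and their sizes $m=|\mathcal X|+|\mathcal Y|$ sum to at most $ML$.

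*Step 3: summing over a block.* In class $k$, we have $1-P=(1-x_i)-y_i$ and $Q-P=(x_k-x_i)+(y_k-y_i)$. Each block thus contributes two sums of the form

$$\sum_{x\in\mathcal X}\sum_{y\in\mathcal Y}\hat\Phi(\phi_1(x)+\phi_2(y)),\qquad|\phi_1|,|\phi_2|\le2\ell.$$

Round $\phi_1$ and $\phi_2$ down to multiples of $\ell/m$. Their histograms have $O(m)$ bins. Convolving them by the fast Fourier transform gives the rounded sum exactly, with work $O(m\log M)$.

Rounding changes each summand by at most $2\ell/m$. Estimate the total change without bias from $m$ independent uniform pairs in the block. The variance is at most

$$(|\mathcal X||\mathcal Y|)^2\,\frac{(2\ell/m)^2}{m}\le\frac{\ell^2m}{4}.$$

With independent samples for the different sums, the total variance is at most $\ell^2ML$. Dividing the standard deviation by $M^2$ gives the result. □

*Proof of Lemma 1.* Replacing each input $\xi$ by $\min(\xi,H)$ leaves $\min(x_i,H)$ unchanged for every register, by induction over the steps. After rescaling, we may therefore take $H=1$ and all inputs in $[0,1]$. The registers then stay in $[0,\ell]$.

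*Step 1: removing minima.* For any function $\Psi$,

$$\Psi(\min(x_j,x_k))=\Psi(x_j)+\Psi(x_k)-\Psi(\max(x_j,x_k)).$$

Apply this at each minimum instruction, with $\Psi$ the final value of $h(Y)$ as a function of the number being assigned. It expresses $\mu$ as a signed sum of at most $3^\ell$ expectations for networks without minima. It suffices to treat one such network with $\ell^2L$ in place of $\Gamma$.

*Step 2: backward simulation.* For $t=\ell,\ldots,0$, we construct points $y_t^1,\ldots,y_t^M\in[-\ell,\ell]^d$, each with a nonnegative coordinate, and define

$$V_t(x)=\frac1M\sum_{r=1}^Mh(\langle x,y_t^r\rangle).$$

Start with $y_\ell^r=(0,-\ell,\ldots,-\ell)$, so that $V_\ell(x)=h(x_1)$ on $[0,\ell]^d$.

Suppose that step $t$ is $x_i\leftarrow\max(x_j,x_k)$, and that it maps $x$ to $x'$. For each point $y=y_t^r$, save $v=y_i$, reset coordinate $i$ to $-\ell$, and then raise coordinates $j$ and $k$ to $v$ if they are smaller. Call the result $y_{t-1}^r$. For $x\in[0,\ell]^d$,

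$$\langle x,y_{t-1}^r\rangle=\max(\langle x',y_t^r\rangle,\,x_i-\ell)=\langle x',y_t^r\rangle,$$

because $\langle x',y_t^r\rangle\ge0$. Hence $V_{t-1}(x)=V_t(x')$.

Suppose instead that step $t$ is $x_i\leftarrow x_i+\xi$ with $\xi=q(U)$. Associate with each $y=y_t^r$ the point $z^r$ whose $i$th coordinate is $y_i$ and whose $j$th coordinate is $y_j-y_i$ for $j\ne i$. Reorder the points by applying Lemma 2 to the $z^r$, and set

$$y_{t-1}^r=y_t^r+q(r/M)\,\mathbf e_i.$$

We claim that the residual $\rho_t(x)=\mathbb E_\xi V_t(x+\xi\mathbf e_i)-V_{t-1}(x)$ satisfies

$$\sup_x|\rho_t(x)|\le L/M. \tag{14}$$

Fix $x$. The function $s\mapsto h(\langle x+s\mathbf e_i,y_t^r\rangle)$ is continuous and piecewise linear. Its right derivative is $-\mathbb 1\{z^r\in O_s\}$, where

$$O_s=\{z:\ z_i<1-x_i-s,\quad z_j\le x_i+s-x_j\text{ for }j\ne i\}$$

is an orthant. Integrating this derivative gives

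$$\rho_t(x)=\frac1M\int_0^1\sum_{r=1}^M\big(\mathbb P(\xi\le s)-\mathbb 1\{q(r/M)\le s\}\big)\mathbb 1\{z^r\in O_s\}\,ds.$$

Since $q$ is nondecreasing, $\{r:q(r/M)\le s\}$ is an initial segment whose size is within one of $M\,\mathbb P(\xi\le s)$. Lemma 2 therefore bounds the inner sum by $L$ in absolute value, which proves (14).

Let $\mathbf x_t$ be the register vector after $t$ steps of an independent run of the network. Conditionally on the backward simulation, telescoping gives

$$\mu=V_0(0)+\sum_t\mathbb E\,\rho_t(\mathbf x_{t-1}), \tag{15}$$

where the sum is over the addition steps. By (14), $\mu$ lies in a known interval centered at $V_0(0)$ with half-width $\ell L/M$.

*Step 3: forward correction.* We now use the $V_t$ as control variates, in the spirit of Henderson and Glynn (2002). Generate $M$ independent runs $\mathbf x^1,\ldots,\mathbf x^M$ of the network. By (14), the average $M^{-1}\sum_s\rho_t(\mathbf x_{t-1}^s)$ estimates the corresponding term of (15) with conditional $L^2$ error at most $LM^{-3/2}$.

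This average is the difference of two quantities of the form (12). The first uses the points $y_t^r$ and the input $\xi$. The second uses the points $y_{t-1}^r$ and the input zero. Lemma 3 estimates each with error at most $\ell LM^{-3/2}$. Substituting these estimates in (15) gives total $L^2$ error at most $\ell^2LM^{-3/2}$, with expected work $O(\ell ML)$.

Finally, project the estimate onto the interval found in Step 2. That interval contains $\mu$, so the error does not increase, and it is now at most $2\ell L/M$ with probability one. □
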